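\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}

\title{The sharp time horizon of the diffusion approximation for stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long stochastic gradient descent with learning rate $\eta$ follows its Gaussian diffusion model. For every loss with Lipschitz Hessian, and bounded nondegenerate state-dependent noise, the two processes can be coupled to stay within distance $O(\eta\log^2(1/\eta))$ for $\eta^{-8/3}$ iterations, up to a logarithmic factor. No convexity, stability or structure of the critical set is assumed. The horizon exceeds the scale $\eta^{-2}$ on which implicit regularization takes place. The exponent $8/3$ is optimal, and no model built from the loss and the noise covariance alone can improve it. For losses of H\"older class $C^s$, $2\le s\le3$, the optimal exponent is $4-4/s$.
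\end{abstract}

\allowdisplaybreaks

\section{Introduction}

\emph{Stochastic gradient descent} (SGD), which goes back to \cite{RM}, is the basic training algorithm of machine learning. Given loss functions $f_1,\dots,f_n$ on $\R^d$, it looks for a minimizer of $f:=\frac1n\sum_{i=1}^nf_i$ through the recursion
\begin{align}\label{sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_{k+1}}(x_k),\quad k\ge0.
\end{align}
Here $x_0$ is given, $\eta>0$ is the \emph{learning rate}, and the indices $\gamma_k$ are independent and uniform on $\{1,\dots,n\}$. The effect of the noise is usually studied by replacing $x_k$ with $X_{k\eta}$, where $X$ solves the stochastic differential equation (SDE)
\begin{align}\label{SDE}
dX_t=-\nabla f(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dB_t,\quad X_0=x_0.
\end{align}
In this equation $B$ is a standard Brownian motion, $\sigma:=\Sigma^{1/2}$, and $\Sigma(x)$ is the covariance matrix of $\nabla f_{\gamma_1}(x)$.

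The Gaussian model has been justified mainly on bounded time intervals, that is, for $O(\eta^{-1})$ iterations. Weak error bounds are due to \cite{LTE17}, \cite{LTE19} and \cite{Hu}; for pathwise bounds see \cite{Fontaine} and, for general diffusion limits, \cite{Kifer}. The starting point of this note is \cite{LL}, where the Gaussian noise is derived by freezing the noise intensity and sending the step size to zero; see also \cite{LMA}. In \eqref{sgd} these two parameters are tied together. Longer horizons are known under contraction, for instance for strongly convex losses (\cite{Feng}, \cite{LW}, \cite{KW}) or at a fixed noise intensity (\cite{Cheng}). For a general nonconvex loss, the best horizon we know of in the literature is of order $\eta^{-1}\log(1/\eta)$ iterations \cite{LW}.

The phenomena that the model is meant to explain are much slower. Implicit regularization acts over $\eta^{-2}$ iterations \cite{Blanc}. On this scale SGD has been described near a smooth manifold of nondegenerate minimizers \cite{LWA}, following \cite{Katz}, while work on singular sets of minimizers, such as \cite{Larsson}, starts from a diffusion. On exponentially long scales the whole law of the noise matters \cite{Azizian}. It is therefore natural to ask up to which time the Gaussian model can be trusted on an arbitrary landscape.

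We answer this question for nondegenerate noise. If $f$ has a Lipschitz Hessian, the horizon is $\eta^{-8/3}$ iterations, up to logarithms. If $f$ only has a Lipschitz gradient, it is $\eta^{-2}$. Before the horizon the two trajectories can be kept almost as close as one step of the algorithm. After it, two versions of SGD with the same $f$ and $\Sigma$ can move in opposite directions.

Our proof combines three known ideas. The first is strong approximation in the sense of \cite{KMT}. The second is to steer one process towards another and to pay for the steering with Girsanov's theorem, as in \cite{HMS} and \cite{KS}. The third is the principle that SGD either stays localized or decreases the loss (\cite{Fang}, \cite{Jin}). The new point is that the decrease of the loss pays for the instability of the dynamics, which removes the exponential factor of Gronwall's lemma. The counterexample is a ratchet driven by skewed noise, a mechanism known in physics \cite{LBH}.

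\section{Heuristic derivation of the horizon and statement of the main results}

We first write \eqref{sgd} in the form
\begin{align}\label{scheme}
x_{k+1}=x_k-\eta\nabla f(x_k)+\eta\,\sigma(x_k)\xi_{k+1},
\end{align}
where $\xi_{k+1}:=\sigma(x_k)^{-1}(\nabla f(x_k)-\nabla f_{\gamma_{k+1}}(x_k))$. Only the conditional mean, the conditional covariance and the size of $\xi_{k+1}$ will matter. Hence the results also cover mini-batches and online SGD for a population loss, and no constant depends on $n$.

The following two heuristic steps, in which logarithms are ignored, explain the exponent.
\begin{itemize}
\item Over a time window of length $\tau$, the accumulated noise in \eqref{scheme} can be matched with a Brownian path up to an error of order $\eta$. If the dynamics does not amplify this error, a drift of size $\eta/\tau$ removes it during the next window. By Girsanov's theorem this costs a relative entropy $\eta/\tau$. Over $N$ iterations the total cost is $N\eta^2/\tau^2$. Windows of length one thus lead to the horizon $\eta^{-2}$.
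\item Longer windows are possible because negative curvature cannot persist without a decrease of $f$. In time $\tau$ the noise moves the iterate by $r=\sqrt{\eta\tau}$, and for $f\in C^s$ the Hessian changes by $r^{s-2}$. Errors are not amplified if $\tau r^{s-2}\le1$. This allows $r=\eta^{1/s}$ and $\tau=\eta^{2/s-1}$, and the cost is small as long as $N\ll\eta^{-(4-4/s)}$. Saddles and steep slopes force shorter windows, but these can be charged to the decrease of $f$.
\end{itemize}

Fix $s\in[2,3]$ and $K\ge1$. Matrix norms are operator norms.

\begin{assumption}\label{as}
The starting point $x_0$ is deterministic, and:
\begin{enumerate}
\item $\nabla f$ is bounded by $K$ and $K$-Lipschitz, and $f(x_0)-\inf f\le K$. If $s>2$, then $f\in C^2$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le K|x-y|^{s-2}$ for all $x,y$.
\item $\sigma$ is symmetric and $K$-Lipschitz, and $K^{-1}I\le\sigma(x)\le KI$ for all $x$.
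\item $(\xi_k)_{k\ge1}$ is adapted to a filtration $(\F_k)_{k\ge0}$, with
\begin{align*}
\E[\xi_{k+1}|\F_k]=0,\quad \E[\xi_{k+1}\xi_{k+1}^T|\F_k]=I,\quad|\xi_{k+1}|\le K.
\end{align*}
\end{enumerate}
\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{as} hold. Put $\alpha:=\frac12-\frac1s$ if $s>2$, and $\alpha:=\frac12$ if $s=2$. There are constants $C,\eta_0>0$, depending only on $d$ and $K$, with the following property. For all $\eta\le\eta_0$ and $N\ge1$, the process \eqref{scheme} and a solution $X$ of \eqref{SDE} can be realized on one probability space so that
\begin{align*}
\P\Big(\max_{k\le N}|x_k-X_{k\eta}|>C\eta\log^2\tfrac1\eta\Big)\le C\log^6\tfrac1\eta\,\Big(\eta^{\alpha}+\sqrt{N\eta^{4-4/s}}\Big).
\end{align*}
\end{theorem}

The right side tends to zero when $N\le\eta^{-(4-4/s)}/\log^{13}(1/\eta)$. The next result shows that the exponent is exact.

\begin{theorem}\label{sharp}
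There are absolute constants $c,C,\eta_0>0$ with the following property. For $s\in[2,3]$ and $\eta\le\eta_0$ there exist two families $(f_i^+)_{i\le3}$ and $(f_i^-)_{i\le3}$ of loss functions on $\R$, with the same mean $f$ and the same covariance $\Sigma\equiv1$, which satisfy Assumption \ref{as} with $K=2$ and $x_0=0$. Denote the corresponding SGD iterates by $x_k^\pm$. Whenever $\Lambda:=N\eta^{4-4/s}\ge1$, each of the events
\begin{align*}
x_N^+\ge2c\Lambda\eta^{2/s-1},\qquad x_N^-\le-2c\Lambda\eta^{2/s-1},\qquad|X_{N\eta}|\le c\Lambda\eta^{2/s-1}
\end{align*}
has probability at least $1-C/\Lambda$.
\end{theorem}

Since $\eta^{2/s-1}\ge1$, under every coupling $x_N^\pm$ and $X_{N\eta}$ are at distance at least $c\Lambda$ with probability at least $1-2C/\Lambda$. Moreover, any model determined by $f$, $\Sigma$ and $\eta$ makes the same prediction for $x^+_N$ and $x^-_N$, so it fails for one of them. This includes the second order modified equation of \cite{LTE17}.

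\begin{remark}
Take $s=3$ and $N=\lfloor T\eta^{-2}\rfloor$ with $T$ fixed. Theorem \ref{main} bounds the Prokhorov distance, in the uniform norm, between the laws of $(x_k)_{k\le N}$ and $(X_{k\eta})_{k\le N}$ by $O(\eta^{1/6}\log^6(1/\eta))$. Thus SGD and the SDE have the same limits in law on the time scale of implicit regularization, whatever the singularities of the set of minimizers and whichever saddles are met on the way. The error $\eta\log^2(1/\eta)$ also resolves the fluctuations of size $\sqrt\eta$. By Theorem \ref{sharp}, such a statement cannot hold uniformly over losses with Lipschitz gradient.
\end{remark}

\begin{remark}
The global bounds in Assumption \ref{as} can be localized. Suppose that the $f_i$ are $C^3$ near a closed ball which contains $x_0$ and on which $\Sigma$ is positive definite. Multiply $f$ by a cutoff equal to one near the ball, and evaluate the noise at the projection of $x_k$ onto the ball. The modified scheme satisfies Assumption \ref{as} with $s=3$. Hence Theorem \ref{main} holds for \eqref{sgd} until one of the two processes leaves the ball.
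\end{remark}

\begin{remark}
Nondegeneracy of $\Sigma$, which is also assumed in \cite{Azizian}, is essential to our proof; it excludes finite sums with $n\le d$. The losses in Theorem \ref{sharp} depend on $\eta$, within a fixed class, so sharpness is meant in the same uniform sense as Theorem \ref{main}. We do not know whether the exponent $4-4/s$ is attained for $s>3$.
\end{remark}

\section{Proof of Theorem \ref{main}}

The letters $c$ and $C$ denote positive constants that depend only on $d$ and $K$, and $\eta$ is small in terms of $d$ and $K$. We may assume $N\le\eta^{-3}$, since otherwise there is nothing to prove. Set
\begin{align*}
L:=\log\tfrac1\eta,\qquad r:=\begin{cases}(\eta L)^{1/s}&\text{if }s>2,\\1&\text{if }s=2,\end{cases}\qquad\mu:=r^{s-2}.
\end{align*}
Because $2\le s\le3$, we have
\begin{align}\label{scales}
\eta L\le r^s=\mu r^2,\qquad\sqrt{\eta L}\le r\le\mu\le1,\qquad\eta L\le\mu^3.
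\end{align}
We write $\Ball(z,R)$ for the closed ball with centre $z$ and radius $R$.

An event holds \emph{with high probability} if its probability, given the past at the start of the time interval under consideration, is at least $1-\eta^{10}$. We repeatedly use the maximal Azuma--Hoeffding inequality and its continuous analogue: if the squared bounds on the increments of a martingale sum to at most $v$, or if its quadratic variation is at most $v$, then it stays within $C\sqrt{vL}$ of its starting point except with probability $\eta^{20}$. All union bounds within a time interval involve at most $\eta^{-3}$ such events.

\subsection{A general coupling lemma}

We need a strong approximation for martingales with prescribed covariance. For independent summands, sharper bounds are classical (\cite{KMT}, \cite{Zaitsev}). The short argument below combines Lindeberg's replacement scheme with the stochastic localization process of \cite{Eldan}, which was applied to the central limit theorem in \cite{EMZ}.

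\begin{lemma}\label{kmt}
Let $\xi_1,\dots,\xi_{N_0}$ satisfy item 3 of Assumption \ref{as}. From $\F_{N_0}$ and independent auxiliary variables one can construct a standard Brownian motion $W$, independent of $\F_0$, such that for all $p\ge2$ and $k\le N_0$,
\begin{align*}
\E\big[|\xi_1+\dots+\xi_k-W_k|^p\,\big|\,\F_0\big]^{1/p}\le Cp\,(1+\log N_0).
\end{align*}
\end{lemma}

\begin{proof}
Consider first a single centred vector $\xi$ with covariance $I$, law $\nu$ and $|\xi|\le K$, and an independent Brownian motion $W'$. We construct a Brownian motion $W$ such that
\begin{align}\label{onestep}
\|\xi+W'_u-W_{1+u}\|_{L^p}\le\frac{Cp}{1+u},\qquad u=0,1,2,\dots
\end{align}
Let $\theta_t:=t\xi+tW'_{1/t}$ for $0<t\le1$, and $\theta_0:=0$. By time inversion, $\theta_t-t\xi$ is a Brownian motion independent of $\xi$. Bayes' formula gives
\begin{align*}
m_t:=\E[\xi\,|\,\theta_v,\ v\le t]=\frac{\int y\,e^{\theta_t\cdot y-t|y|^2/2}\,\nu(dy)}{\int e^{\theta_t\cdot y-t|y|^2/2}\,\nu(dy)},
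\end{align*}
and the innovation process $J_t:=\theta_t-\int_0^tm_v\,dv$ is a Brownian motion. We claim that
\begin{align*}
\Big|m_t-\frac{\theta_t}{1+t}\Big|\le C(t+|\theta_t|^2).
\end{align*}
If $|\theta_t|>1$, this follows from $|m_t|\le K$. If $|\theta_t|\le1$, the exponential is bounded below and equals $1+\theta_t\cdot y+O(t+|\theta_t|^2)$, so the claim follows from the first two moments of $\nu$.

Let $\theta'$ solve $d\theta'_t=\theta'_t\,dt/(1+t)+dJ_t$ with $\theta'_0=0$. It is a centred Gaussian process with covariance $(tt'+t\wedge t')I$, and
\begin{align*}
\theta_t-\theta'_t=(1+t)\int_0^t\Big(m_v-\frac{\theta_v}{1+v}\Big)\frac{dv}{1+v}.
\end{align*}
Since $\||\theta_v|^2\|_{L^p}\le Cpv$, we obtain $\|\theta_t-\theta'_t\|_{L^p}\le Cpt^2$. For $u\ge1$ set $W_{1+u}:=u\theta'_{1/u}$. This process has the covariance of Brownian motion on $[2,\infty)$, and we complete it on $[0,2]$ with an independent Brownian bridge. As $\xi+W'_u=u\theta_{1/u}$, we get \eqref{onestep} for $u\ge1$. The case $u=0$ is trivial.

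Now let $W^{(N_0)}$ be a Brownian motion independent of $\F_{N_0}$, and proceed backwards in $j$. Suppose that $W^{(j)}$ is a Brownian motion independent of $\F_j$. Apply the construction conditionally on $\F_{j-1}$, with $\xi=\xi_j$ and $W'=W^{(j)}$, and call the result $W^{(j-1)}$. It is a Brownian motion independent of $\F_{j-1}$. For $W:=W^{(0)}$ we have
\begin{align*}
\xi_1+\dots+\xi_k-W_k=\sum_{j=1}^k\Big(\xi_j+W^{(j)}_{k-j}-W^{(j-1)}_{k-j+1}\Big),
\end{align*}
and it remains to sum \eqref{onestep}.
\end{proof}

\subsection{Estimates on a window}

Fix $z\in\R^d$. Put $g:=\nabla f(z)$ and $H:=\nabla^2f(z)$, with $H:=0$ if $s=2$. Let $q(y):=g\cdot y+\frac12y^THy$. For $R\ge1$ and $x,y\in\Ball(z,Rr)$, Assumption \ref{as} gives
\begin{align}\label{taylor}
\begin{split}
|\nabla f(x)-\nabla f(y)-H(x-y)|&\le KR\mu|x-y|,\\
|f(x)-f(z)-q(x-z)|&\le KR^3r^s.
\end{split}
\end{align}
Let $\lambda_i$ be the eigenvalues of $H$, and let $g_i$ be the coordinates of $g$ in an orthonormal eigenbasis chosen measurably in $z$. Define
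\begin{align*}
\rho=\rho(z):=\max\Big\{L^3\mu,\ \max_{i\le d}\Big(\frac{|g_i|}{r}-\lambda_i\Big)\Big\},\qquad\tau=\tau(z):=\eta\Big\lfloor\frac1{\eta\rho}\Big\rfloor.
\end{align*}
Then $\rho\le\eta^{-1/2}$, and
\begin{align}\label{rho}
\lambda_i\ge-\rho,\qquad|g_i|\le r(\rho+\lambda_i),\qquad\frac1{2\rho}\le\tau\le\frac1\rho\le\frac1{L^3\mu}.
\end{align}
A \emph{window with centre $z$} is a run of $\tau/\eta$ consecutive iterations.

Let $A:=I-\eta H$. Its eigenvalues lie in $[0,1+\eta\rho]$. Treating each eigendirection separately and using \eqref{rho}, we find for $k\le\tau/\eta$ that
\begin{align}\label{powers}
\|A^k\|\le3,\qquad\eta\sum_{j<k}\|HA^j\|\le2d,\qquad\Big|\eta\sum_{j<k}A^jg\Big|\le4\sqrt d\,r.
\end{align}
Summation by parts then gives, for any sequence with $w_0=0$,
\begin{align}\label{filter}
\Big|\sum_{j<k}A^{k-1-j}(w_{j+1}-w_j)\Big|\le(1+2d)\max_{j\le k}|w_j|.
\end{align}

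In the next lemma we condition on the past and relabel time so that the window starts at $0$. We let $B_t:=\sqrt\eta\,W_{t/\eta}$, where $W$ is given by Lemma \ref{kmt} for the noise of this window.

\begin{lemma}\label{window}
Consider a window with centre $z$ such that $|x_0-z|\le r/2$. Let $D_0$ be known at time $0$, with $|D_0|\le\eta L^3$. Let $Y$ solve
\begin{align}\label{Y}
dY_t=\big(-\nabla f(Y_t)+\beta_t\big)dt+\sqrt\eta\,\sigma(Y_t)\,dB_t,\qquad Y_0=x_0+D_0,
\end{align}
where $\beta_t:=-\tau^{-1}A^{k+1}D_0$ for $t\in[k\eta,(k+1)\eta)$. Put $D_k:=Y_{k\eta}-x_k$. There are constants $C_0$ and $C_1$ such that, with high probability, $x_k\in\Ball(z,C_0r)$ for all $k\le\tau/\eta$, and
\begin{align*}
\max_{k\le\tau/\eta}|D_k|\le4|D_0|+C_1\eta L^2,\qquad|D_{\tau/\eta}|\le\tfrac12|D_0|+C_1\eta L^2.
\end{align*}
\end{lemma}

\begin{proof}
The coupling of Lemma \ref{kmt} is not adapted. We therefore apply martingale inequalities to each of the two processes separately, and compare them path by path.
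\begin{itemize}
\item \emph{Confinement.} We have $|\beta_t|\le6\eta L^3\rho\le\min\{1,r\rho\}$. With high probability, $Y$ thus oscillates by at most $C\eta\sqrt L$ during each step. Both $Z_k=x_k$ and $Z_k=Y_{k\eta}$ satisfy a recursion
\begin{align}\label{rec}
Z_{k+1}=Z_k-\eta\nabla f(Z_k)+\eta b_k-u_k+M_{k+1}-M_k.
\end{align}
For SGD, $b_k=u_k=0$ and $M_k=\eta\sum_{j<k}\sigma(x_j)\xi_{j+1}$. For $Y$,
\begin{align*}
b_k=\beta_{k\eta},\qquad u_k=\int_{k\eta}^{(k+1)\eta}\big(\nabla f(Y_t)-\nabla f(Y_{k\eta})\big)dt,
\end{align*}
and $M_k=\sqrt\eta\int_0^{k\eta}\sigma(Y_t)\,dB_t$. With high probability, $|u_k|\le C\eta^2\sqrt L$ and $\max_k|M_k|\le C\sqrt{\eta\tau L}\le Cr$.

Suppose that $Z_j\in\Ball(z,Rr)$ for $j<k$. Write $\nabla f(Z_j)=g+H(Z_j-z)+O(R^2\mu r)$ and solve the linear recursion for $Z_k-z$. By \eqref{powers} and \eqref{filter},
\begin{align*}
|Z_k-z|\le C'r+C'R^2\tau\mu r,
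\end{align*}
where $C'$ does not depend on $R$. Since $\tau\mu\le L^{-3}$, induction with $R=C'+1$ keeps all $Z_k$ in $\Ball(z,Rr)$. With $C_0:=R+1$, both paths stay in $\Ball(z,C_0r)$. On this ball $|\nabla f|\le Cr(1+\rho)$, by \eqref{rho}.

\item \emph{Oscillation on blocks.} Cut the window into blocks of $m:=\lceil L^2\tau^2\rceil$ steps; the last block may be shorter. If $m=1$, the drift moves either process by at most $C\eta$ during a block. If $m\ge2$, then $\tau>1/L$, so $\rho<L$ and $\sqrt m\le2L\tau$. The drift then contributes at most
\begin{align*}
C\eta mr(1+\rho)\le C\eta\sqrt m\,L^2\tau r\le C\eta\sqrt m.
\end{align*}
Hence, with high probability, each of $x$, $Y$ and $\sqrt\eta B$ oscillates on every block by at most $\chi:=C\eta\sqrt{mL}$. From $L\tau\le\sqrt m\le2L/\mu$ and \eqref{scales} we obtain
\begin{align}\label{chi}
\chi\sqrt{\eta\tau L}\le C\eta L^2\sqrt{\eta/\mu^3}\le C\eta L^2,\qquad\Big(1+\frac{\tau}{\eta m}\Big)\chi\le\frac{C}{\sqrt L}.
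\end{align}
The factor in parentheses bounds the number of blocks.

\item \emph{Comparison of the noise terms.} Let $E_k:=\sqrt\eta B_{k\eta}-\eta(\xi_1+\dots+\xi_k)$. Lemma \ref{kmt} with $p=20L$ and Markov's inequality give $\max_k|E_k|\le C\eta L^2$ with high probability. Let $w_k$ be the martingale $M_k$ of $Y$ minus that of SGD, and put $D^*:=\max_k|D_k|$.

In each of the two martingales, freeze $\sigma$ at its value at the start of the current block. Each resulting error is a martingale for the filtration of its own process. Stop it when the oscillation on a block first exceeds $\chi$. With high probability no stopping occurs, and the error is at most $C\chi\sqrt{\eta\tau L}\le C\eta L^2$. Up to these errors, $w_k$ equals
\begin{align*}
\sum_{I}\big(\sigma(Y_I)-\sigma(x_I)\big)\sqrt\eta\,\Delta_IB+\sum_I\sigma(x_I)\,\Delta_IE.
\end{align*}
Here $I$ runs over the blocks, truncated at step $k$; $x_I$ and $Y_I$ are the values at the start of $I$; and $\Delta_I$ denotes the increment over $I$. By \eqref{chi}, the first sum is at most $CD^*/\sqrt L$. By summation by parts and \eqref{chi}, the second is at most $C\max_k|E_k|$. Thus
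\begin{align}\label{w}
\max_k|w_k|\le C\eta L^2+CD^*/\sqrt L.
\end{align}

\item \emph{Comparison of the paths.} Subtracting the two instances of \eqref{rec} and using \eqref{taylor}, we get
\begin{align*}
D_{k+1}=AD_k+\eta\beta_{k\eta}+O(\eta\mu D^*)-u_k+w_{k+1}-w_k.
\end{align*}
Again by \eqref{taylor}, $u_k=Hv_k+O(\mu\eta^2\sqrt L)$ with $|v_k|\le C\eta^2\sqrt L$. The sequence $\bar D_k:=(1-k\eta/\tau)A^kD_0$ solves $\bar D_{k+1}=A\bar D_k+\eta\beta_{k\eta}$. Therefore \eqref{powers}, \eqref{filter} and \eqref{w} yield
\begin{align*}
\max_k|D_k-\bar D_k|\le C\tau\mu D^*+C\eta\sqrt L+C\max_k|w_k|\le C\eta L^2+CD^*/\sqrt L.
\end{align*}
Since $|\bar D_k|\le3|D_0|$ and $\bar D_{\tau/\eta}=0$, both bounds follow for small $\eta$.\qedhere
\end{itemize}
\end{proof}

\subsection{Estimates on an epoch}

We now divide the SGD trajectory into consecutive \emph{epochs}, the first of which starts at time $0$. An epoch that starts at the iterate $z$ consists of consecutive windows with centre $z$.
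\begin{itemize}
\item If $\rho(z)=L^3\mu$, the epoch is \emph{calm} and consists of one window.
\item Otherwise it is \emph{active}. It ends as soon as a window ends outside $\Ball(z,r/2)$, and at the latest after $\lceil L^2\rceil$ windows.
\end{itemize}
Epochs and windows depend on SGD alone, and every window starts within distance $r/2$ of its centre. If $s=2$, all epochs are calm.

\begin{lemma}\label{epoch}
Let an epoch start at $z$ and end at $z'$. Conditionally on the past,
\begin{align*}
\E[f(z')-f(z)]\le\begin{cases}Cr^s&\text{if the epoch is calm},\\-c\,\rho(z)\,r^2/L^2&\text{if it is active}.\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
Relabel time so that $x_0=z$. Let $t$ be the largest possible duration of the epoch, so that $t=\tau$ or $t=\lceil L^2\rceil\tau$. In both cases $t\le1/\mu$. For $k\le t/\eta$ define $\zeta_0:=0$ and
\begin{align*}
\zeta_{k+1}:=A\zeta_k-\eta g+\eta R_k+\Delta M_k,\qquad\Delta M_k:=\eta\,\sigma(x_k)\xi_{k+1}.
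\end{align*}
Here $R_k:=g+H(x_k-z)-\nabla f(x_k)$ if $x_0,\dots,x_k\in\Ball(z,C_0r)$, and $R_k:=0$ otherwise. Thus $|R_k|\le C\mu r$ always. By Lemma \ref{window}, except with probability $\eta^9$, SGD remains in $\Ball(z,C_0r)$ throughout the epoch, and then $\zeta_k=x_k-z$ throughout the epoch.

We work in one eigendirection of $H$ at a time. We keep the letters $\zeta,g,R,M$ for the scalar coordinates, write $\lambda$ for the eigenvalue, and let $q(\zeta)=g\zeta+\lambda\zeta^2/2$. With $a_k:=\eta\sum_{j<k}(1-\eta\lambda)^j$,
\begin{align}\label{explicit}
\zeta_k=-ga_k+y_k,\qquad y_k:=\sum_{j<k}(1-\eta\lambda)^{k-1-j}(\eta R_j+\Delta M_j).
\end{align}
\begin{itemize}
\item \emph{Displacement forces descent.} We show that, with high probability,
\begin{align}\label{descent}
q(\zeta_k)\le-\frac{\zeta_k^2}{12t}+Cr^s\qquad\text{for }1\le k\le t/\eta.
\end{align}
Suppose first that $\lambda\ge0$. Then $a_k\le t$ and $0\le\lambda a_k\le1$. With high probability $|y_k|\le C\mu ra_k+C\sqrt{\eta a_kL}$ for all $k$, so $y_k^2/a_k\le Cr^s$ by \eqref{scales}. Now
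\begin{align*}
q(\zeta_k)=-g^2a_k\Big(1-\frac{\lambda a_k}2\Big)+gy_k(1-\lambda a_k)+\frac{\lambda y_k^2}2\le-\frac{g^2a_k}4+\frac{3y_k^2}{2a_k},
\end{align*}
while $\zeta_k^2/t\le2g^2a_k+2y_k^2/a_k$. This gives \eqref{descent}.

Suppose next that $\lambda<0$, and put $p_k:=g+\lambda\zeta_k$. Then $\zeta_{k+1}-\zeta_k=-\eta p_k+\eta R_k+\Delta M_k$, and by concavity
\begin{align*}
q(\zeta_{k+1})-q(\zeta_k)\le-\tfrac12\eta p_k^2+\tfrac12\eta R_k^2+p_k\Delta M_k.
\end{align*}
Since $|\Delta M_k|\le K^2\eta$, Hoeffding's lemma shows that
\begin{align*}
\exp\Big(\frac1{2K^4\eta}\sum_{j<k}\big(p_j\Delta M_j-\tfrac14\eta p_j^2\big)\Big)
\end{align*}
is a supermartingale. With high probability it never exceeds $\eta^{-20}$, and then $q(\zeta_k)\le-\frac14\eta\sum_{j<k}p_j^2+Cr^s$. On the other hand, the Cauchy--Schwarz inequality and the bound $|M_k|\le C\sqrt{\eta tL}$ give $\zeta_k^2/t\le3\eta\sum_{j<k}p_j^2+Cr^s$. This proves \eqref{descent}.

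Sum \eqref{descent} over the eigendirections and use \eqref{taylor}. Outside an event of probability $C\eta^9$,
\begin{align*}
f(z')-f(z)\le-\frac{|z'-z|^2}{12t}+Cr^s.
\end{align*}
On the exceptional event we still have $|f(z')-f(z)|\le Ct\le C/\mu$. Hence
\begin{align}\label{mean}
\E[f(z')-f(z)]\le-\frac{r^2}{48t}\,\P\big(|z'-z|>r/2\big)+Cr^s.
\end{align}
This settles the calm case.

\item \emph{An active epoch produces displacement.} In an active epoch we have $s>2$ and $L^2/(2\rho)\le t\le2L^2/\rho$, and some eigendirection satisfies $|g|=r(\rho+\lambda)$. Work in that direction, take $k=t/\eta$, and write $a:=a_k$. By \eqref{explicit},
\begin{align*}
\zeta_k=V+O(\mu ra),\qquad V:=-ga+\sum_{j<k}(1-\eta\lambda)^{k-1-j}\Delta M_j.
\end{align*}
Put $v^2:=\E V^2$. The conditional variance of $\Delta M_j$ is at least $\eta^2/K^2$, and $|\Delta M_j|\le K^2\eta$. Therefore
\begin{align*}
v^2\ge g^2a^2+\frac{\eta^2}{K^2}\sum_{j<k}(1-\eta\lambda)^{2j},\qquad\E V^4\le Cv^4.
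\end{align*}
By the Paley--Zygmund inequality, $|V|\ge3v/4$ with probability at least $c$. We claim that
\begin{align}\label{v}
v\ge r\qquad\text{and}\qquad v\ge cL\mu ra.
\end{align}
If $\lambda\ge-\rho/2$, then $|g|\ge r\rho/2\ge L^3\mu r/2$, which gives the second bound. For the first, note that $a\ge t\ge2/\rho$ when $\lambda\le0$, and $a\ge(1-e^{-\lambda t})/\lambda\ge1/(\lambda+\rho)$ when $\lambda>0$. In both cases $|g|a\ge r$.

If $\lambda<-\rho/2$, then $a=((1+\eta|\lambda|)^k-1)/|\lambda|$, and summing the geometric series gives $v^2\ge\eta|\lambda|a^2/(3K^2)$. Since $\eta\rho\ge\eta L^3\mu=L^2\mu^2r^2$, the second bound follows. Moreover $a\ge(e^{L^2/8}-1)/\rho$ exceeds every fixed power of $1/\eta$, so the first bound holds too.

By \eqref{v}, $|\zeta_k|>r/2$ with probability at least $c$. If this happens and SGD is confined during the epoch, then $|z'-z|>r/2$. Indeed, either the epoch ended before time $t$, or $z'-z$ is the vector $\zeta_k$. Thus the right side of \eqref{mean} is at most $-c\rho r^2/L^2+Cr^s$. The first term dominates, because $\rho r^2/L^2\ge Lr^s$.\qedhere
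\end{itemize}
\end{proof}

\subsection{Proof of the main result}

Put $T:=N\eta$. Sums over epochs refer to those that start before iteration $N$.
\begin{itemize}
\item \emph{Construction of a process close to SGD.} On each window, apply Lemma \ref{kmt} conditionally on the past, with fresh auxiliary variables. These are independent of SGD, so conditioning on the earlier ones does not affect item 3 of Assumption \ref{as}. Concatenate the rescaled Brownian pieces into a process $B$.

Let $\mathcal G_t$ be generated by $B$ up to time $t$, together with the history of SGD and of the auxiliary variables up to the start of the window containing $t$. The length of a window is known at its start, and its Brownian piece is independent of the past. Hence $B$ is a $(\mathcal G_t)$-Brownian motion.

Define $Y$ by $Y_0=x_0$ and by equation \eqref{Y} on successive windows. We use the control $\beta$ of Lemma \ref{window} if the gap between $Y$ and SGD at the start of the window is at most $2C_1\eta L^2$, and $\beta=0$ otherwise. Then $\beta$ is bounded and adapted to $(\mathcal G_t)$. The conclusion of Lemma \ref{window} carries this bound on the gap from one window to the next. As there are at most $N\le\eta^{-3}$ windows,
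\begin{align}\label{close}
\P\Big(\max_{k\le N}|x_k-Y_{k\eta}|>9C_1\eta L^2\Big)\le\eta^7.
\end{align}

\item \emph{Cost of the control.} On a window with centre $z$ we always have
\begin{align*}
\frac1\eta\int|\sigma(Y_t)^{-1}\beta_t|^2dt\le\frac{C(\eta L^2)^2}{\eta\,\tau(z)}\le C\eta L^4\rho(z).
\end{align*}
The number of calm epochs is at most $n_c:=1+2L^3\mu T$. The increments of $f$ over the epochs add up to at least $\inf f-f(x_0)\ge-K$. Lemma \ref{epoch} therefore implies
\begin{align*}
\E\sum_{\text{active}}\rho(z)\le\frac{CL^2}{r^2}\,(1+r^sn_c).
\end{align*}
An active epoch has at most $\lceil L^2\rceil$ windows, and $r^s=\mu r^2$. Consequently,
\begin{align}\label{energy}
\begin{split}
\frac1\eta\,\E\int_0^T|\sigma(Y_t)^{-1}\beta_t|^2dt&\le C\eta L^4\Big(L^3\mu\,n_c+\frac{L^4}{r^2}(1+r^sn_c)\Big)\\
&\le CL^8\,\frac{\eta}{r^2}+CL^{11}\mu^2\eta^2N.
\end{split}
\end{align}

\item \emph{Change of measure.} By Girsanov's theorem there is a measure $\mathbb Q$, equivalent to $\P$ on $\mathcal G_T$, under which $B_t+\eta^{-1/2}\int_0^t\sigma(Y_u)^{-1}\beta_u\,du$ is a Brownian motion on $[0,T]$. Under $\mathbb Q$ the process $Y$ solves \eqref{SDE}, which has a unique solution in law because its coefficients are Lipschitz. The relative entropy of $\P$ with respect to $\mathbb Q$ is half the left side of \eqref{energy}.

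We have $\sqrt\eta/r\le\eta^\alpha$ and $\mu\le L^{1/3}\eta^{1-2/s}$. By Pinsker's inequality, the total variation distance between the laws of $Y$ and $X$ on $C([0,T];\R^d)$ is at most
\begin{align*}
CL^6\Big(\eta^\alpha+\sqrt{N\eta^{4-4/s}}\Big).
\end{align*}
Enlarge the probability space and sample $X$, given $Y$, from a maximal coupling. Then $X=Y$ on $[0,T]$ outside an event whose probability is at most this bound. Together with \eqref{close}, this proves Theorem \ref{main}.\qed
\end{itemize}

\section{Proof of Theorem \ref{sharp}}

Set $\ell:=\eta^{1/s}$ and $\delta:=\eta/\ell$, so that $\Lambda=N\delta^4$. Define
\begin{align*}
f(x):=\eta\cos(x/\ell),\qquad f_i^\pm(x):=f(x)\mp c_ix,\qquad(c_1,c_2,c_3):=\tfrac1{\sqrt2}(2,-1,-1).
\end{align*}
We have $|f'|\le1$ and $|f''|\le1$, and
\begin{align*}
|f''(x)-f''(y)|\le\frac{\eta}{\ell^2}\min\Big\{2,\frac{|x-y|}\ell\Big\}\le2|x-y|^{s-2}.
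\end{align*}
The variable $c_{\gamma_1}$ has mean $0$, variance $1$ and third moment $\kappa:=1/\sqrt2$. Hence Assumption \ref{as} holds with $K=2$ and $\Sigma\equiv1$. Since $f$ is even, $x^-$ has the same law as $-x^+$.

\begin{itemize}
\item \emph{SGD drifts.} The rescaled iterates $y_k:=x_k^+/\ell$ satisfy
\begin{align*}
y_{k+1}=y_k+\delta^2\sin y_k+\delta c_{\gamma_{k+1}}.
\end{align*}
Let $\mathcal L:=\frac12\partial^2+\sin y\,\partial$. If $\varphi$ has bounded derivatives of orders one to four, Taylor's formula gives, uniformly in $y$,
\begin{align}\label{expand}
\E[\varphi(y_{k+1})-\varphi(y_k)\,|\,y_k=y]=\delta^2\mathcal L\varphi(y)+\frac{\kappa\delta^3}6\varphi'''(y)+O(\delta^4).
\end{align}
The function $S(y):=\int_0^ye^{2\cos u}du$ satisfies $\mathcal LS=0$ and $e^{-2}\le S'\le e^2$. On the circle, $\mathcal L$ has the invariant density $e^{-2\cos y}/Z$, where $Z$ is the normalizing constant. The mean of $S'''=(4\sin^2y-2\cos y)e^{2\cos y}$ under this density is $\bar m:=4\pi/Z>0$. Hence there is a smooth periodic function $\psi$ with $\mathcal L\psi=\frac\kappa6(\bar m-S''')$.

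By \eqref{expand}, the increments of $\Phi(y_k)$, where $\Phi:=S+\delta\psi$, have conditional mean $\kappa\bar m\delta^3/6+O(\delta^4)$. They are also bounded by $C\delta$. For small $\eta$, Chebyshev's inequality gives
\begin{align*}
\P\Big(\Phi(y_N)-\Phi(0)\le\frac{\kappa\bar m}{12}\delta^3N\Big)\le\frac{C\delta^2N}{(\delta^3N)^2}=\frac C\Lambda.
\end{align*}
The function $\psi$ is bounded and $\delta^3N\ge1/\delta$. Outside the last event we therefore have
\begin{align*}
x_N^+=\ell y_N\ge2c\,\ell\delta^3N=2c\Lambda\eta^{2/s-1}
\end{align*}
for an absolute constant $c>0$. The bound for $x_N^-$ follows by symmetry.

\item \emph{The diffusion does not drift.} The generator of $X_t/\ell$ is $(\eta/\ell^2)\mathcal L$. Thus $S(X_t/\ell)$ is a martingale, and its second moment at time $N\eta$ is at most $C\delta^2N$. Since $|S(y)|\ge e^{-2}|y|$, Chebyshev's inequality gives
\begin{align*}
\P\big(|X_{N\eta}|>c\,\ell\delta^3N\big)\le C/\Lambda.
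\end{align*}
This completes the proof.\qed
\end{itemize}

\end{document}
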